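\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}

\begin{document}
\title{A Short Proof of the Path-Reactance Formula for Dynamic Power Injection Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attacker who injects bounded, time-varying power at one node of a distribution network can turn the voltage controllers against that node.
Sasahara, Yamada, Imura, and Sandberg showed that the worst deviation of the squared voltage is proportional to the reactance of the path from the substation to the target.
Their setting is a linearized radial network, initially at equilibrium, with integral inverter control and a uniform resistance-to-reactance ratio.
This note gives a short, self-contained proof of their theorem in the same generality.
One change of coordinates splits the network into scalar first-order lags, and the theorem follows because a lag never exceeds the bound on its input.
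We also correct a factor of two in the printed path-sum form of the result.
When the ratio is not uniform, the same argument gives upper and lower bounds whose gap is controlled by the variance of the ratio along the path.
\end{abstract}

\begin{IEEEkeywords}
Peak-to-peak gain, power injection attack, radial distribution network.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{mart} inverters regulate the voltage of a distribution network by adjusting their reactive power, and a compromised device can exploit this.
It draws power until the inverters have compensated and then reverses sign, so that the compensation and the attack add up.
A planner needs to know the largest deviation that this signal, or any other, can cause.

Sasahara, Yamada, Imura, and Sandberg~\cite[Theorem~1]{SYIS} answered the question for a single target in a linearized radial network with integral controllers and a uniform resistance-to-reactance ratio.
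Starting from equilibrium, the worst deviation is twice the largest instantaneous effect of the attack, whatever the positive controller gains.
It is therefore proportional to the reactance of the path to the target.
This theorem is what allows them to write attack-resilient planning as a mixed-integer linear program (MILP).

This note proves the theorem from two textbook facts: a symmetric matrix can be orthogonally diagonalized, and a scalar first-order lag started at zero stays within the bound on its input.
The first fact splits the response of the inverters into independent lags.
The second shows that their combined effect at the target never exceeds the largest instantaneous effect of the attack.
A single inequality then gives the upper bound, the optimal attack for each horizon, and the limiting value.
The argument also gives two-sided bounds for arbitrary line ratios, a case left to future work in~\cite{SYIS}.

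\subsection*{Related Work}
Lindstr\"om \emph{et al.}~\cite{Lindstrom} studied the worst-case injection problem earlier; according to~\cite{SYIS}, their analysis covers line networks and finite horizons.
The only proof of the general theorem that we know is the one in~\cite{SYIS}.
It follows the usual route to a peak-to-peak gain, which is to integrate the absolute value of the impulse response (see, e.g.,~\cite{Karafyllis}).
For nonlinear droop control under sensor and actuator attacks, the work~\cite{Pantazis} derives sufficient safety conditions from invariant ellipsoids.

Our ingredients are known.
The model, the merging of active and reactive power into one input, and the hold-and-reverse attack are taken from~\cite{SYIS}.
The factorization of the reactance matrix through the paths of the tree is standard~\cite{Kekatos}.
Splitting a symmetric system into first-order lags is the classical Foster expansion of circuit theory, familiar from the theory of relaxation systems~\cite{Willems,Pates}.
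An equivalent diagonalization appears inside the proof of~\cite[Lemma~4]{SYIS}, where it serves to compare two horizons.
Our contribution is to apply it to the differential equation itself, which makes the rest of the matrix analysis unnecessary.

\subsection*{Organization}
Sec.~\ref{sec:problem} states the problem.
Sec.~\ref{sec:proof} proves the theorem and compares the proof with the original one.
Sec.~\ref{sec:general}, which the main proof does not need, treats non-uniform lines, and Sec.~\ref{sec:conclusion} concludes.

\section{Modeling and Problem Description}
\label{sec:problem}

\subsection{Distribution network model}
The network is a tree with consumer nodes $1,\ldots,N$, rooted at a substation held at the rated voltage $v_0$.
(With several substations, only the tree containing the target matters.)
Line $\ell$ has resistance $R_\ell\geq0$ and reactance $X_\ell>0$, and $\mathcal{P}_j$ is the set of lines between the substation and node $j$.
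Write $y_j:=v_j^2-v_0^2$, where $v_j$ is the voltage magnitude at node $j$.

In the linearized dist-flow model~\cite{Baran}, line $\ell$ carries the total net active and reactive demands $P_\ell,Q_\ell$ of the nodes downstream of it, and the squared voltage drops along it by $2(R_\ell P_\ell+X_\ell Q_\ell)$.
Summing the drops over $\mathcal{P}_j$, we see that a unit of reactive power injected at node $k$ raises $y_j$ by
\begin{equation}\label{eq:X}
 X(j,k):=2\sum_{\ell\in\mathcal{P}_j\cap\mathcal{P}_k}X_\ell .
\end{equation}
A unit of active power raises it by $R(j,k)$, the same sum with $R_\ell$ in place of $X_\ell$.
These entries define the matrices $X$ and $R$.

The inverter at node $j$ changes its reactive output at the rate $-K_jy_j$, where $K_j>0$.
Put $K:=\operatorname{diag}(K_1,\ldots,K_N)$.
Loads and active generation are constant.
Before the attack the network is at equilibrium, so $\bm y=0$.
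Let $\bm q$ be the deviation of the inverter outputs from that equilibrium.

\subsection{Attack model and worst-case deviation}
The attacker injects active power $a^p(t)$ and reactive power $a^q(t)$ at a fixed node $i$.
The admissible set $\mathcal{A}$ consists of the measurable signals $a=(a^p,a^q)$ with $a^p(t)^2+a^q(t)^2\leq C^2$ for all $t\geq0$, where $C>0$.
With $\bm e_i$ the $i$th unit vector, the dynamics are
\begin{equation}\label{eq:model}
 \dot{\bm q}=-K\bm y,\qquad
 \bm y=X\bm q+R\bm e_ia^p+X\bm e_ia^q ,
\end{equation}
with $\bm q(0)=0$.
The problem is to evaluate
\[
 \Gamma_i:=\sup_{a\in\mathcal{A}}\ \sup_{t\geq0}\,|y_i(t)| .
\]
As in~\cite{SYIS}, the main theorem assumes uniform lines.

\begin{assum}\label{assum:ratio}
There is $m>0$ such that $R_\ell=mX_\ell$ for every line $\ell$.
\end{assum}

Then $R=mX$, and with $u:=ma^p+a^q$ the dynamics become
\begin{equation}\label{eq:ss}
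 \dot{\bm q}=-K\bm y,\qquad \bm y=X(\bm q+\bm e_iu).
\end{equation}
The Cauchy--Schwarz inequality gives $|u|\leq C_0:=C\sqrt{1+m^2}$.
Conversely, every measurable $u$ with $|u|\leq C_0$ comes from the admissible attack $a=(m,1)u/(1+m^2)$.

\section{Characterization of Worst-Case Voltage Deviation}
\label{sec:proof}

\subsection{Decoupled representation of network dynamics}
\label{subsec:decouple}
Let $F_{\ell j}:=\sqrt{2X_\ell}$ if $\ell\in\mathcal{P}_j$ and $F_{\ell j}:=0$ otherwise, so that~\eqref{eq:X} reads $X=F^\top F$.
Choose an orthogonal matrix $U$ such that $U(FKF^\top)U^\top$ is diagonal, and put $W:=UF$.
Then
\[
 X=W^\top W,\qquad WKW^\top=\operatorname{diag}(\lambda_1,\ldots,\lambda_N).
\]
With $\bm w:=W\bm e_i$, the diagonal entries of these two identities give
\begin{equation}\label{eq:diag}
 X(i,i)=\sum_k w_k^2,\qquad
 \lambda_k=\sum_jK_jW_{kj}^2\geq K_iw_k^2 .
\end{equation}
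In the state $\bm z:=W\bm q$, system~\eqref{eq:ss} reads $\bm y=W^\top(\bm z+\bm wu)$ and $\dot{\bm z}=-WK\bm y$.
Hence
\begin{equation}\label{eq:lags}
 \dot z_k=-\lambda_k(z_k+w_ku),\qquad
 y_i=\sum_kw_k(z_k+w_ku),
\end{equation}
with $z_k(0)=0$.

\subsection{Path-reactance formula}
The following is the main theorem of~\cite{SYIS}.

\begin{theorem}\label{thm:main}
For the model of Sec.~\ref{sec:problem} under Assumption~\ref{assum:ratio},
\[
 \Gamma_i=2C_0X(i,i)=4C_0\sum_{\ell\in\mathcal{P}_i}X_\ell .
\]
\end{theorem}
\begin{IEEEproof}
By~\eqref{eq:lags}, $z_k(t)=-w_k\int_0^t\lambda_ke^{-\lambda_k(t-\tau)}u(\tau)\,d\tau$.
Since $\lambda_k\geq0$, we have $|z_k(t)|\leq C_0|w_k|(1-e^{-\lambda_kt})$, and so
\begin{equation}\label{eq:key}
 |y_i(t)|\leq C_0\sum_kw_k^2\bigl(2-e^{-\lambda_kt}\bigr)\leq 2C_0X(i,i).
\end{equation}
The first inequality is an equality when $u=-C_0$ on $[0,t)$ and $u=C_0$ from $t$ on.
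The second becomes an equality in the limit $t\to\infty$, because by~\eqref{eq:diag} $\lambda_k>0$ whenever $w_k\neq0$.
\end{IEEEproof}

The proof also yields the finite-horizon conclusions of~\cite[Lemma~4]{SYIS}.
The middle term of~\eqref{eq:key} is the maximum of $|y_i(t)|$ over all attacks, it is attained by holding and reversing, and it increases strictly with $t$.
The response to this attack is right-continuous, so the theorem is unchanged if the supremum over time is read as an essential supremum.

\emph{Remark:}
In~\cite[Theorem~1]{SYIS} the value $2C_0X(i,i)$ is derived and then expanded as $2C_0\sum_{\ell\in\mathcal{P}_i}X_\ell$.
The expansion omits the factor two in~\eqref{eq:X}, which is also the definition used there.
A single line confirms the constant: there $y=2X_\ell(q+u)$, holding $u=-C_0$ drives $q$ to $C_0$, and reversing gives $y$ arbitrarily close to $4C_0X_\ell$.
The security requirement $\Gamma_i\leq\overline y$ is thus $4C_0\sum_{\ell\in\mathcal{P}_i}X_\ell\leq\overline y$.
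In the MILP of~\cite{SYIS}, only this coefficient changes.

\subsection{Comparison with the impulse-response proof}
Both proofs start from~\eqref{eq:ss}.
The proof in~\cite{SYIS} symmetrizes the system with $K^{1/2}$ and writes $y_i$ as a convolution whose kernel involves a matrix exponential.
It then takes four steps, none of which is needed above.
\begin{enumerate}
\item It imports the positive definiteness of $X$ from~\cite{Farivar} (Lemma~2 there), which makes the system stable.
Here~\eqref{eq:diag} already shows that every mode visible at the target decays.
\item It proves that the matrix exponential is positive definite (Lemma~3 there), which fixes the sign of the kernel.
Here each lag is bounded separately, and no matrix exponential appears.
\item It integrates the matrix kernel in closed form (Lemma~4 there).
Here the constant is $\|\bm w\|^2$, which is twice the path reactance by construction.
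\item It compares two horizons through a Cholesky factorization, a rearranged power series, and a diagonalization (also Lemma~4).
Here the bound~\eqref{eq:key} holds at all times, so no comparison is required.
\end{enumerate}
The only theorem of matrix analysis that remains is one diagonalization.

\section{Extension to Non-Uniform Lines}
\label{sec:general}
Since the lags are bounded one at a time, they need not share the same input.
This allows us to drop Assumption~\ref{assum:ratio}.
Put $m_\ell:=R_\ell/X_\ell$.
Let $\mu$ and $\sigma^2$ be the mean and the variance of $m_\ell$ over $\ell\in\mathcal{P}_i$ under the weights $2X_\ell/X(i,i)$, which sum to one.

\begin{theorem}\label{thm:general}
For the model~\eqref{eq:model} with arbitrary line ratios,
\[
 2\sqrt{1+\mu^2}\leq\frac{\Gamma_i}{C\,X(i,i)}
 \leq\sqrt{1+\mu^2}+\sqrt{1+\mu^2+\sigma^2}.
\]
\end{theorem}
\begin{IEEEproof}
Keep the notation of Sec.~\ref{subsec:decouple}, and let $M:=\operatorname{diag}(m_\ell)$ and $\bm r:=UMF\bm e_i$.
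Since $R=F^\top MF$, we have $R\bm e_i=W^\top\bm r$.
Since $U$ is orthogonal,
\[
 \bm w^\top\bm r=\mu X(i,i),\qquad \|\bm r\|^2=(\mu^2+\sigma^2)X(i,i).
\]
With $\bm b:=\bm ra^p+\bm wa^q$, system~\eqref{eq:model} gives
\[
 \dot z_k=-\lambda_k(z_k+b_k),\qquad y_i=\bm w^\top\bm b+\bm w^\top\bm z .
\]
The term $\bm w^\top\bm b=X(i,i)(\mu a^p+a^q)$ has magnitude at most $CX(i,i)\sqrt{1+\mu^2}$.
Next, $|b_k|\leq C(r_k^2+w_k^2)^{1/2}$, so the lag $z_k$ obeys the same bound.
Therefore
\[
 |\bm w^\top\bm z|\leq\|\bm w\|\,\|\bm z\|\leq CX(i,i)\sqrt{1+\mu^2+\sigma^2},
\]
which proves the upper bound.

For the lower bound, let $a^*:=C(\mu,1)/\sqrt{1+\mu^2}$ and let $\bm b^*$ be the corresponding value of $\bm b$.
Apply $-a^*$ on $[0,t)$ and $a^*$ from $t$ on.
Then $y_i(t)=\sum_kw_kb_k^*(2-e^{-\lambda_kt})$.
By~\eqref{eq:diag}, this tends to $2\bm w^\top\bm b^*=2CX(i,i)\sqrt{1+\mu^2}$ as $t\to\infty$.
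\end{IEEEproof}

The ratio of the upper bound to the lower bound is at most $1+\sigma^2/(4(1+\mu^2))$.
In particular, the formula of Theorem~\ref{thm:main} is exact as soon as the lines of $\mathcal{P}_i$ share the ratio $m$, whatever the ratios elsewhere in the network.

\section{Conclusion}
\label{sec:conclusion}
We have derived the path-reactance formula of~\cite{SYIS} from one change of coordinates and a scalar estimate.
The same estimate bounds the worst-case deviation from both sides when the line ratios differ.
Both results concern the linearized model with unsaturated integral controllers and a single target.
Inverter saturation and nonlinear power flow would couple the lags, and they require a different argument.

\end{document}
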